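# Submodular Soft Constraints with a Few Binary Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Problems built from binary submodular soft constraints can be solved in polynomial time, and unrestricted use of any other binary constraint makes them NP-hard. In this paper we ask which binary constraints can be added *a few at a time* when the domains are large. With $k$ such exceptions and $M$ values, enumeration costs a factor $M^k$. We define the *conflict number* of a constraint to be the largest number of value pairs every two of which violate the submodular inequality. We show that instances with $k$ crisp binary exceptions of conflict number at most $w$ can be solved in time $(5k)^{2(w+1)k}$ times a fixed polynomial. Under the Exponential Time Hypothesis, a factor $2^{\Omega(wk)}$ is unavoidable. We deduce a dichotomy for languages of binary exceptions that are closed under deleting domain values and have a finite set of possible costs. The problem is fixed-parameter tractable in $k$ if the conflict number is bounded, and W[1]-hard otherwise. For crisp languages of this kind, the only obstructions are the families $x+y\le c$, $x+y\ge c$ and $x+y=c$.

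## 1. Introduction

A soft constraint assigns a cost to each combination of values of its variables, and a solution to a set of soft constraints is an assignment of least total cost. Cohen, Cooper, Jeavons and Krokhin (2004) showed that binary submodular constraints over an ordered domain can be solved by one minimum cut computation. They also showed that this class is maximal: adding any other binary function to it gives an NP-hard problem.

Their reduction uses the added function many times. However, a model may fail to be submodular in only a few places. We call the offending constraints *exceptions*.

**Example 1.1** Suppose that we must give each of many jobs a start time in $\{1,\ldots,M\}$. Each job has arbitrary preferences, and some pairs of jobs incur a cost $|x-y|$ for starting at times $x$ and $y$. This problem is submodular. Now suppose that $k$ pairs of jobs have a further requirement, of one of the following kinds.

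- The two jobs need different supervisors: $g(x)\ne g(y)$, where $g$ is an arbitrary rota.
- The pair $(x,y)$ must avoid a given list of clashes, in which no two values of $x$ clash with the same two values of $y$.
- The two jobs share an allowance for delay: $x+y\le c$.

Fixing one variable of each exception leaves a submodular problem, so $M^k$ minimum cuts always suffice. We shall see that for the first two kinds, which ignore the ordering altogether, $k$ can be removed from the exponent of $M$. For the third kind this is impossible unless FPT = W[1]. □

The complexity of every fixed finite language has now been classified (Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020), but that classification does not distinguish these cases. The closest work we know is that of Jonsson, Lagerkvist and Osipov (2024), who parameterize crisp satisfaction problems over fixed structures by the number of "alien" constraints. Our question concerns optimization, with domains and tables that are part of the input. In this setting we know of no earlier general method that removes $k$ from the exponent of $M$. Section 5 compares our results with the methods available for special cases.

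In this paper we measure an exception by its *conflict number*, which is at most 1 exactly when the exception is submodular. We give an algorithm that is fixed-parameter tractable whenever the exceptions are crisp, binary and of bounded conflict number. We then show that bounded conflict number is the exact boundary for all binary languages that are closed under deleting domain values and have finitely many possible costs (Theorem 4.5).

Under standard hypotheses we also bound the dependence on $k$ from below. For a fixed finite-valued supermodular exception that is not submodular, the optimal base of the exponential is the conflict number itself (Theorem 4.7).

## 2. Definitions

Write $[n]=\{1,\ldots,n\}$ and $E=\mathbb{Q}_{\ge0}\cup\{\infty\}$. An *instance* consists of finitely many variables, each with a domain of the form $[n]$, together with unary and binary constraints given by tables with entries in $E$. The *evaluation* of an assignment is the sum of its costs, and a *solution* is an assignment of least evaluation. Domains and tables are listed explicitly, and $N$ denotes the length of the input.

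A relation is identified with the *crisp* function that is $0$ on the relation and $\infty$ elsewhere. The *level relations* of a binary function $\psi$ are the sets $\{p:\psi(p)\le\theta\}$ for finite $\theta$.

Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. A function $\phi$ on a product of domains is *submodular* if, for all $p$ and $q$,

$$\phi(p\wedge q)+\phi(p\vee q)\le\phi(p)+\phi(q). \tag{1}$$

A finite-valued function is *supermodular* if the reverse inequality always holds.

Unary functions, the function $|x-y|$, crisp equality, and the crisp implications $x\ge a\Rightarrow y\ge b$ are all submodular. Submodularity is preserved by addition and by minimizing over some of the variables (Topkis, 1978). An instance whose constraints are all submodular can be solved in polynomial time (Cohen et al., 2004, Corollary 3.6 and Lemma 4.5). To apply this result to unequal domains, we pad the tables with $\infty$.

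**Definition 2.1** *A* language *is a set $\Delta$ of functions $\psi:[m]\times[n]\to E$, where $m$ and $n$ may vary. It is* hereditary *if it is closed under deleting rows and columns of tables, keeping the others in order. It has* finite range *if all its entries lie in one finite subset of $E$.*

*An instance of* $\mathrm{sCSP}^+(\Delta)$ *consists of any number of unary and binary submodular constraints, together with $k\ge1$ constraints from $\Delta$, called* exceptions.

This problem is *fixed-parameter tractable* if it can be solved in time $g(k)N^{O(1)}$ for some computable function $g$. In all our algorithms, the degree of the polynomial $N^{O(1)}$ is an absolute constant.

**Definition 2.2** *Let $\psi$ be a binary function. Two pairs $p,q$* conflict *if they violate inequality (1) for $\psi$. A* conflict set *is a set of pairs of finite cost, every two of which conflict. The* conflict number *$\omega(\psi)$ is the largest size of a conflict set.*

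Thus $\psi$ is submodular if and only if $\omega(\psi)\le1$. Two members $p,q$ of a relation $R$ conflict if and only if $p\wedge q\notin R$ or $p\vee q\notin R$. Comparable pairs never conflict, so every conflict set can be listed as

$$(a_1,b_1),\ldots,(a_s,b_s),\qquad a_1<\cdots<a_s,\quad b_1>\cdots>b_s. \tag{2}$$

**Example 2.3** For $\alpha,\beta,\gamma\in E$, define the *step function* on $[n]^2$ by

$$\sigma_n^{\alpha\beta\gamma}(x,y)=\begin{cases}\alpha&\text{if }x+y<n+1,\\ \beta&\text{if }x+y=n+1,\\ \gamma&\text{if }x+y>n+1.\end{cases}$$

We call the triple $(\alpha,\beta,\gamma)$ *critical* if $\beta\le\min(\alpha,\gamma)$ and $\beta<\max(\alpha,\gamma)$. In that case $\alpha+\gamma>2\beta$, so the $n$ pairs with $x+y=n+1$ form a conflict set. There are three crisp critical triples. They give the relations $x+y\le n+1$, $x+y\ge n+1$ and $x+y=n+1$. □

Our lower bounds use the following results. Here ETH and SETH denote the Exponential Time Hypothesis and its strong form.

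- Deciding whether an $n$-vertex graph has a clique of size $k$ is W[1]-hard (Downey & Fellows, 1995). Under ETH it cannot be done in time $g(k)n^{o(k)}$ for any computable $g$ (Chen et al., 2006).
- Under ETH there is a $\delta_0>0$ such that 3-colourability of $n$-vertex graphs cannot be decided in time $2^{\delta_0n}n^{O(1)}$ (Impagliazzo et al., 2001).
- Under SETH, for every integer $r\ge2$ and every $0<\epsilon<1$, there is an arity for which crisp satisfaction problems with $\ell$ variables over $[r]$ cannot be decided in time $(r-\epsilon)^\ell$ times a polynomial (Lampis, 2020).

## 3. Crisp Exceptions

We first treat exceptions that are relations. A *restriction* of a binary relation $R$ is a relation of the form $R\cap(X\times Y)$, where $X$ and $Y$ are arbitrary sets of values.

**Lemma 3.1** *Let $R$ be a binary relation.*

1. *Every restriction of $R$ has conflict number at most $\omega(R)$.*
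2. *For each $p\in R$, the members of $R$ that conflict with $p$ form the union of four restrictions of $R$, each with conflict number at most $\omega(R)-1$.*

**Proof:**

1. The set $X\times Y$ is closed under $\wedge$ and $\vee$. Hence two members of a restriction conflict in the restriction if and only if they conflict in $R$.

2. Let $p=(a,b)$. If $(x,y)$ is incomparable with $p$, then their meet and join are $(a,y)$ and $(x,b)$, in some order. So a member of $R$ conflicts with $p$ if and only if it lies in one of the sets

$$\begin{aligned}
&\{x>a\}\times\{y<b:(a,y)\notin R\},&&\{x>a:(x,b)\notin R\}\times\{y<b\},\\
&\{x<a\}\times\{y>b:(a,y)\notin R\},&&\{x<a:(x,b)\notin R\}\times\{y>b\}.
\end{aligned}$$

A conflict set of any of these four restrictions is a conflict set of $R$. It does not contain $p$, and it remains a conflict set when $p$ is added. □

Now let $R_1,\ldots,R_k$ be non-empty binary relations, and regard $Z=R_1\times\cdots\times R_k$ as a set of $2k$-tuples. For $z\in Z$, write $z^{(i)}$ for its component in $R_i$. We wish to minimize a submodular function $f$ over $Z$.

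When there are no exceptions, a classical method is to fix one coordinate at its median, find the best point $z$ with that coordinate value, and then search only above and below $z$ (Topkis, 1978; Aggarwal & Park, 1988). With exceptions, this can miss the optimum, but only if the optimum conflicts with $z$ in some $R_i$. By Lemma 3.1, that event confines the optimum to a problem with smaller conflict number. Figure 1 gives the resulting algorithm, which does not need to know the conflict numbers.

> **Algorithm** SOLVE$(Z)$, where $Z=R_1\times\cdots\times R_k\neq\emptyset$
>
> 1. If $Z$ has one element, return it, together with its value under $f$.
> 2. Choose a coordinate $c$ that takes the most distinct values on $Z$. Let $m$ be the lower median of those values.
> 3. Set $z=$ SOLVE$(\{u\in Z:u_c=m\})$.
> 4. Call SOLVE on $Z^-=\{u\in Z:u\le z,\ u_c<m\}$ and on $Z^+=\{u\in Z:u\ge z,\ u_c>m\}$.
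> 5. For each $i$, apply Lemma 3.1(2) to $R_i$ and $z^{(i)}$. Call SOLVE with $R_i$ replaced by each of the four restrictions in turn.
> 6. Return the best point found in Steps 3–5, together with its value.
>
> Calls on empty sets are skipped.

Figure 1: Minimizing a submodular function over a product of relations

Every recursive call is made on a product of restrictions of the $R_i$. The set in Step 3 is non-empty because $m$ is a value taken on $Z$.

**Proposition 3.2** *Let $f$ be a finite-valued submodular function on a product of $2k$ domains, each of size at most $M$. Let $R_1,\ldots,R_k$ be non-empty relations on the successive pairs of domains, each with conflict number at most $w$. Then* SOLVE *returns a minimizer of $f$ over $R_1\times\cdots\times R_k$, and makes at most*

$$(5k)^{2(w+1)k}(2kM)^2$$

*calls in total.*

**Proof:** For a call on $Z$, let $n_j$ be the number of values taken on $Z$ by coordinate $j$, and put

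$$s=1+\sum_{j=1}^{2k}(n_j-1),\qquad h=|\{j:n_j>1\}|+\sum_{i=1}^k(\omega(R_i)-1).$$

By Lemma 3.1(1), neither quantity increases in a recursive call. Step 3 decreases $h$ because it fixes coordinate $c$, and Step 5 decreases $h$ by Lemma 3.1(2). Step 4 decreases $s$. We may therefore argue by induction on $s+h$.

*Correctness.* The case $|Z|=1$ is immediate. Otherwise, let $z^*$ minimize $f$ over $Z$. It suffices to show that one of the recursive calls contains a minimizer.

- If $z^*_c=m$, then $z^*$ lies in the set searched in Step 3.
- If $z^{*(i)}$ conflicts with $z^{(i)}$ for some $i$, then $z^*$ lies in one of the sets searched in Step 5.
- In the remaining case, both $z\wedge z^*$ and $z\vee z^*$ belong to $Z$. Suppose that $z^*_c>m$. Then coordinate $c$ of $z\wedge z^*$ equals $m$, so $f(z\wedge z^*)\ge f(z)$ by the choice of $z$. Inequality (1) now gives $f(z\vee z^*)\le f(z^*)$, so $z\vee z^*$ is a minimizer lying in $Z^+$. If $z^*_c<m$, then symmetrically $z\wedge z^*$ is a minimizer lying in $Z^-$.

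*Number of calls.* Put $K=25k^2$. We claim that a call generates at most $K^hs^2$ calls, including itself. If $|Z|=1$, then $s=1$ and $h=0$, so the claim holds. Otherwise $h\ge1$.

Let $s^-$ and $s^+$ be the values of $s$ for $Z^-$ and $Z^+$, taking the value $0$ for an empty set. In each of these sets, coordinate $c$ has lost at least $n_c/2$ values. Since $s\le2kn_c$, it follows that

$$\max(s^-,s^+)\le\Bigl(1-\frac1{4k}\Bigr)s.$$

We also have $s^-+s^+\le s$. This is clear if either set is empty. If neither is, then $Z^-$ and $Z^+$ share at most one value in each coordinate $j\ne c$, and together they use at most $n_c-1$ values in coordinate $c$. Hence

$$s^-+s^+\le2+\sum_{j\ne c}(n_j-1)+(n_c-3)<s.$$

Combining the two bounds gives $(s^-)^2+(s^+)^2\le(1-\frac1{4k})s^2$.

Steps 3 and 5 make at most $4k+1$ calls directly, each with a smaller value of $h$. By induction, the total number of calls is at most

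$$1+(4k+1)K^{h-1}s^2+\Bigl(1-\frac1{4k}\Bigr)K^hs^2.$$

This is at most $K^hs^2$, because $4k+2\le K/(4k)$. Initially $h\le(w+1)k$ and $s\le2kM$, so the result follows. □

Proposition 3.2 requires finite costs and disjoint scopes. Both conditions can always be arranged.

**Theorem 3.3** *An instance with $k$ crisp binary exceptions, each of conflict number at most $w$, can be solved in time $(5k)^{2(w+1)k}N^{O(1)}$.*

**Proof:** If some constraint is identically $\infty$, then every assignment is a solution, so assume that none is. Move each exception onto two new variables, and join these to its original variables by crisp equalities. The exceptions now have disjoint scopes.

Let $B$ be one more than the sum of all finite entries in the submodular constraints. Replace each submodular constraint $\phi$ by

$$\phi'(p)=\min_q\bigl(\phi(q)+B\|p-q\|_1\bigr).$$

This function is finite-valued. It is submodular because it is obtained from a submodular function of $(p,q)$ by minimizing over $q$. It equals $\phi$ wherever $\phi$ is finite, and is at least $B$ elsewhere. Hence an assignment of finite evaluation keeps that evaluation, which is less than $B$, while every other assignment has evaluation at least $B$. A solution to the modified instance therefore solves the original one.

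For an assignment $z$ to the $2k$ new variables, let $f(z)$ be the minimum, over the original variables, of the sum of the functions $\phi'$. Then $f$ is finite-valued and submodular. Each value $f(z)$, together with an assignment attaining it, can be found in polynomial time by solving a submodular instance. Now apply Proposition 3.2, noting that each call needs only polynomial time apart from its recursive calls. □

## 4. Soft Exceptions

In this section we extend the algorithm to soft exceptions, and then show that it covers every tractable hereditary language of finite range, assuming FPT $\ne$ W[1].

**Theorem 4.1** *Consider an instance with $k$ binary exceptions, all of whose level relations have conflict number at most $w$.*

1. *If each exception takes at most $d\ge1$ finite values, then a solution can be found in time $d^k(5k)^{2(w+1)k}N^{O(1)}$.*
2. *Whatever the number of values, for each fixed rational $\epsilon>0$ an assignment within a factor $1+\epsilon$ of the optimum can be found in time $(k/\epsilon+2)^k(5k)^{2(w+1)k}N^{O(1)}$.*

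**Proof:** We may assume that the optimum is finite. Let $t^*$ be a solution, and let $\theta_i^*$ be the cost it incurs in the $i$th exception $\psi_i$.

Given thresholds $\theta_1,\ldots,\theta_k$, replace each $\psi_i$ by the relation $\{\psi_i\le\theta_i\}$ and apply Theorem 3.3. If $\theta_i\ge\theta_i^*$ for all $i$, then $t^*$ satisfies these relations. The assignment found then satisfies them too, and costs no more than $t^*$ in the submodular constraints. Its evaluation in the original instance therefore exceeds the optimum by at most $\sum_i(\theta_i-\theta_i^*)$.

For part 1, try every finite value of $\psi_i$ as $\theta_i$, and keep the best assignment found.

For part 2, try every finite entry $U$ of the exceptions, and every choice of thresholds from $\{j\epsilon U/k:0\le j\le\lceil k/\epsilon\rceil\}$. When $U=\max_i\theta_i^*$, one choice has $0\le\theta_i-\theta_i^*\le\epsilon U/k$ for all $i$. The excess is then at most $\epsilon U$, and $U$ is at most the optimum. □

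The next lemma shows that step functions are the only obstacle to applying part 1.

**Lemma 4.2** *For a hereditary language $\Delta$ of finite range, the following are equivalent.*

1. *The functions in $\Delta$ have unbounded conflict number.*
2. *Their level relations have unbounded conflict number.*
3. *For some critical triple, $\Delta$ contains $\sigma_n^{\alpha\beta\gamma}$ for every $n$.*

**Proof:** Example 2.3 shows that 3 implies 1.

Assume 1. Since the range is finite, there are arbitrarily large conflict sets on which the function $\psi$ concerned has a constant value $\theta$. Any two members $p,q$ of such a set satisfy $\psi(p\wedge q)+\psi(p\vee q)>2\theta$. One of these two terms exceeds $\theta$, so $p$ and $q$ conflict in $\{\psi\le\theta\}$. This proves 2.

Assume 2, and list a large conflict set of a level relation $\{\psi\le\theta\}$ as in (2). Colour each pair of indices $i<j$ with the triple

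$$\bigl(\psi(a_i,b_j),\ \psi(a_i,b_i),\ \psi(a_j,b_i)\bigr).$$

The number of colours is bounded. By Ramsey's theorem, if the conflict set is large enough, then there are $n+1$ indices whose pairs all have one colour $(\alpha,\beta,\gamma)$. The rows and columns belonging to the first $n$ of these indices form the table of $\sigma_n^{\alpha\beta\gamma}$. Since the pairs conflict in the level relation, we have $\beta\le\theta<\max(\alpha,\gamma)$.

Some triple arises for infinitely many $n$. Deleting the last row and first column of $\sigma_{n+1}^{\alpha\beta\gamma}$ gives $\sigma_n^{\alpha\beta\gamma}$, so $\Delta$ contains the step functions of this triple for all $n$. If $\beta\le\min(\alpha,\gamma)$, then the triple is critical. Two cases remain.

- If $\gamma<\beta<\alpha$, then the even rows and even columns of $\sigma_{2n}^{\alpha\beta\gamma}$ form $\sigma_n^{\alpha\gamma\gamma}$.
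- If $\alpha<\beta<\gamma$, then its odd rows and odd columns form $\sigma_n^{\alpha\alpha\gamma}$.

In both cases the new triple is critical, which proves 3. □

All our lower bounds come from one construction, which uses exceptions to reverse the ordering of a variable.

**Definition 4.3** *A* mirror of size $n$ *is a binary function whose minimum is finite and is attained at exactly $n$ pairs $(a_1,b_1),\ldots,(a_n,b_n)$, where $a_1<\cdots<a_n$ and $b_1>\cdots>b_n$.*

**Lemma 4.4** *Let $\chi$ be a mirror of size $n$. Let $I$ be a crisp satisfaction problem with $\ell$ variables over $[n]$, whose constraints have any arity and are given by lists of allowed tuples. From $\chi$ and $I$ we can construct in polynomial time an instance consisting of $\ell$ copies of $\chi$ and some unary and binary submodular constraints, whose optimum determines whether $I$ is satisfiable.*

**Proof:** Let $\mu$ be the minimum of $\chi$, and choose a rational $\lambda>0$ such that all other values of $\chi$ are at least $\mu+\lambda$. Suppose that $I$ has $m$ constraints, whose lists contain $L$ tuples in all, with no repetition within a list. Put $\eta=\lambda/(L+1)$.

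For each variable $v$ of $I$, create variables $x_v,y_v$ and impose $\chi(x_v,y_v)$. We reward allowed tuples by the selection device of Rhys (1970). For each allowed tuple $\tau$ of each constraint, create a variable $e$ with domain $[2]$, which costs $\eta$ if $e=1$ and $0$ if $e=2$. For each variable $v$ in the scope of that constraint, impose the submodular implications

$$e=2\ \Rightarrow\ x_v\ge a_{\tau(v)},\qquad e=2\ \Rightarrow\ y_v\ge b_{\tau(v)}.$$

Minimizing every copy of $\chi$ and setting every $e$ to $1$ costs less than $\ell\mu+\lambda$. Hence every solution has $(x_v,y_v)=(a_{t(v)},b_{t(v)})$ for some assignment $t$ to the variables of $I$.

Given $t$, the two implications allow $e=2$ exactly when $t(v)\ge\tau(v)$ and $t(v)\le\tau(v)$ throughout the scope. So each constraint satisfied by $t$ allows exactly one of its variables $e$ to equal $2$, and each violated constraint allows none. The optimum therefore equals $\ell\mu+\eta(L-m)$ if and only if $I$ is satisfiable. □

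We can now prove the main result.

**Theorem 4.5** *Let $\Delta$ be a hereditary language of binary functions with finite range.*

1. *If the conflict number is bounded on $\Delta$, then* $\mathrm{sCSP}^+(\Delta)$ *can be solved in time $2^{O(k\log(k+1))}N^{O(1)}$.*
2. *Otherwise* $\mathrm{sCSP}^+(\Delta)$ *is W[1]-hard with parameter $k$. Under ETH, it cannot be solved in time $g(k)N^{o(k)}$ for any computable $g$.*

**Proof:** Part 1 follows from Lemma 4.2 and Theorem 4.1(1).

For part 2, Lemma 4.2 gives a fixed critical triple whose step functions all lie in $\Delta$. Suppose first that $\alpha>\beta$. Fix a rational $\kappa$ with $0<\kappa<\alpha-\beta$, and put

$$\chi(x,y)=\sigma_n^{\alpha\beta\gamma}(x,y)+\frac{\kappa}{n}(x+y).$$

This function is constant on the pairs with $x+y=n+1$. It is larger when $x+y>n+1$, because $\gamma\ge\beta$. It is also larger when $x+y<n+1$, because the linear term saves less than $\kappa$. So $\chi$ is a mirror of size $n$. If instead $\gamma>\beta$, we add $\frac\kappa n(2n-x-y)$ and argue symmetrically. In either case, the mirror is the sum of one exception and two unary functions.

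Finding a clique of size $k$ in a graph on $[n]$ is a crisp satisfaction problem with $k$ variables, in which every two variables must take adjacent values. Lemma 4.4 reduces it in polynomial time to an instance with exactly $k$ exceptions. Both claims follow. □

The next result shows that the exponent in Theorem 3.3 must grow linearly with $w$. Thus, under ETH, the bound $2^{O(wk\log(k+1))}$ is optimal up to the logarithmic factor.

**Theorem 4.6** *Assume ETH. There is a constant $\delta>0$ such that, for every integer $w\ge20$, there are two relations $R_1,R_2$ of conflict number at most $w$ for which* $\mathrm{sCSP}^+(\{R_1,R_2\})$ *cannot be solved in time $2^{\delta wk}N^{O(1)}$.*

**Proof:** Put $t=\lfloor w/20\rfloor$ and $q=3^t$. Place each pair of $[q]^2$ with $x+y=q+1$ in both relations. Place every other pair in exactly one of them, independently and uniformly at random. The sum of the two crisp functions is then a mirror of size $q$.

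Let $s=20t+1$. There are at most $q^{2s}$ lists of the form (2). For such a list to be a conflict set of $R_1$, for each $i<j$ at least one of $(a_i,b_j)$ and $(a_j,b_i)$ must be missing from $R_1$. These events are independent, and each has probability at most $3/4$. So the probability that $\omega(R_1)\ge s$ is at most

$$q^{2s}(3/4)^{s(s-1)/2}=\bigl(9\cdot(3/4)^{10}\bigr)^{ts}<0.51^{21}<\tfrac12.$$

The same holds for $R_2$, so we can fix a choice with both conflict numbers at most $20t\le w$.

Given a graph with $n$ vertices, divide the vertices into $\lceil n/t\rceil$ groups of size $t$, adding isolated vertices if necessary. Its 3-colourability is then a crisp satisfaction problem with one variable over $[q]$ for each group, and with unary and binary constraints. Lemma 4.4 gives an instance with $k=2\lceil n/t\rceil$ exceptions. Since $t\ge w/40$, we have $wk\le80n+2w$. The result follows with $\delta=\delta_0/80$. □

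For supermodular exceptions we can determine the exponential dependence exactly.

**Theorem 4.7** *Let $\psi$ be a fixed binary function that is not submodular, and let $0<\epsilon<1$.*

1. *Under SETH,* $\mathrm{sCSP}^+(\{\psi\})$ *cannot be solved in time $(2-\epsilon)^kN^{O(1)}$.*
2. *If $\psi$ is finite-valued and supermodular, then* $\mathrm{sCSP}^+(\{\psi\})$ *can be solved in time $\omega(\psi)^kN^{O(1)}$. Under SETH, it cannot be solved in time $(\omega(\psi)-\epsilon)^kN^{O(1)}$.*

**Proof:** We prove the two lower bounds together. Take a conflict set of size $r$, where $r=2$ in part 1 and $r=\omega(\psi)$ in part 2. List it as in (2), and put $A_{ij}=\psi(a_i,b_j)$. Consecutive members conflict, so we can choose non-negative rationals $u_1,\ldots,u_r$ with

$$A_{ii}-A_{i+1,i}<u_{i+1}-u_i<A_{i,i+1}-A_{i+1,i+1}\qquad(1\le i<r). \tag{3}$$

In part 1 the outer terms may be infinite.

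We claim that, for each $j$, the quantity $A_{ij}+u_i$ is minimized only at $i=j$. For $r=2$ this is exactly (3). In part 2, supermodularity implies that

$$(A_{i+1,j}+u_{i+1})-(A_{ij}+u_i)$$

is non-increasing in $j$. By (3), it is positive at $j=i$ and negative at $j=i+1$. It is therefore positive for all $j\le i$ and negative for all $j>i$, which proves the claim.

Now give $a_i$ the unary cost $u_i$, and give $b_j$ the unary cost $C-A_{jj}-u_j$, where $C$ is a sufficiently large constant. Give all other values infinite cost. Adding these functions to $\psi$ produces a mirror of size $r$. The lower bounds follow from Lemma 4.4 and the result of Lampis stated in Section 2.

For the algorithm in part 2, write $p\preceq q$ if $p_1\le q_1$ and $p_2\ge q_2$. When $p\preceq q$, the quantity

$$\psi(p\wedge q)+\psi(p\vee q)-\psi(p)-\psi(q)$$

is the sum of the corresponding quantities for the unit squares in the rectangle spanned by $p$ and $q$. These are all non-negative. Hence, if $p\preceq q\preceq q'$ and $p$ conflicts with $q$, then $p$ conflicts with $q'$.

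Let $H(q)$ be the largest size of a conflict set whose greatest member under $\preceq$ is $q$. By the preceding observation, $p\preceq q$ implies $H(p)\le H(q)$, with strict inequality if $p$ and $q$ conflict. Suppose that $p\preceq q$ and $H(p)=H(q)=j$. Then $p$ and $q$ do not conflict. Their meet and join lie between them under $\preceq$, so $H$ equals $j$ at both.

It follows that the function $\psi_j$, equal to $\psi$ where $H=j$ and to $\infty$ elsewhere, is submodular. Since $\psi$ is the minimum of $\psi_1,\ldots,\psi_{\omega(\psi)}$, it suffices to choose one $j$ for each exception and solve the resulting $\omega(\psi)^k$ submodular instances. □

## 5. Applications

The following examples show where some familiar constraints fall.

**Example 5.1** The requirement that two jobs do not overlap is a union of two submodular relations. Similarly, the truncated distance $\min(|x-y|,T)$ is a minimum of two submodular functions. For such exceptions, ordinary branching takes time $2^kN^{O(1)}$. Under SETH, Theorem 4.7(1) shows that this base is optimal whenever the exception is not itself submodular.

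By contrast, the supermodular function $xy$ on $[M]^2$ has conflict number $M$. For each fixed $M\ge2$, Theorem 4.7(2) shows that plain enumeration already has the optimal base under SETH. □

**Example 5.2** For arbitrary maps $g$ and $g'$, the relation $g(x)\ne g'(y)$ has conflict number at most 3. To see this, consider a conflict set (2). For each $i<j$, we have $g(a_i)=g'(b_j)$ or $g(a_j)=g'(b_i)$. Since $g(a_i)\ne g'(b_i)$ for every $i$, the values $g'(b_j)$ must be distinct. Each $a_i$ therefore takes part in at most one of these equalities, so $\binom s2\le s$.

This covers the first requirement in Example 1.1, as well as $x+y\ne c$. By Theorem 4.1(1), each such exception may also be made soft, with its own penalty for violation. □

**Example 5.3** Suppose that the pairs forbidden by $R$ contain no product $X\times Y$ with $|X|=|Y|=t$. A conflict set of size $s$ gives an $s\times s$ table with at least $\binom s2$ forbidden entries. By the theorem of Kővári, Sós and Turán (1954), such a table has $O(s^{2-1/t})$ forbidden entries for fixed $t$. Hence $\omega(R)$ is bounded in terms of $t$, however the values are ordered. The case $t=2$ is the second requirement in Example 1.1.

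These relations cannot in general be split into a few submodular pieces. Let $R$ be non-incidence between the $M=q^2+q+1$ points and the $M$ lines of a projective plane of order $q$, so that $t=2$. The incidence matrix has singular values $q+1$ and $\sqrt q$. By the expander mixing lemma, every product $X\times Y\subseteq R$ has $|X||Y|\le M^2/q$.

Let $S\subseteq R$ be a submodular relation. After its empty columns are deleted, each row of $S$ is an interval (Cohen et al., 2004, Lemma 4.4). Divide the remaining columns into consecutive blocks of size $b=\lceil M/\sqrt q\rceil$, leaving fewer than $b$ over. Each row has at most $2b$ entries outside the blocks that it contains completely. Each block contributes at most $M^2/q$ entries in rows that contain it completely. Hence

$$|S|\le2bM+\frac Mb\cdot\frac{M^2}q=O(M^2/\sqrt q).$$

Since $|R|\ge M^2/2$, covering $R$ needs $\Omega(M^{1/4})$ submodular relations. Branching over such covers takes $M^{\Omega(k)}$ steps, whereas Theorem 3.3 gives time $2^{O(k\log(k+1))}N^{O(1)}$. □

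**Example 5.4** Let $\Delta$ be a hereditary language of relations. By Lemma 4.2 and Theorem 4.5, $\mathrm{sCSP}^+(\Delta)$ is W[1]-hard if $\Delta$ contains the whole of one of the three families

$$x+y\le n+1,\qquad x+y\ge n+1,\qquad x+y=n+1\qquad(x,y\in[n],\ n\ge1).$$

In every other case it is fixed-parameter tractable. The first family is a special case of the third requirement in Example 1.1. □

Several earlier methods handle few exceptions in other ways. Enumerating the values of a small set of variables is used for cuts with few edges of the wrong sign (McCormick et al., 2003) and for backdoors to tractable soft constraints (Ganian et al., 2016). Over large domains, this gives the factor $M^k$. Disequalities can be handled by colour coding (Alon et al., 1995), which replaces each of them by a random product contained in it. In the projective plane of Example 5.3, every such product covers a vanishing fraction of the relation.

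Requiring the submodular inequality for some of the pairs among any three sets goes back to Bérczi and Frank (2008), and the conflict number extends that idea. Our use of a forbidden pattern to bound the progress of a search is related to the algorithms of Fabiański et al. (2019). Finally, Bonnet et al. (2024) characterize tractable first-order model checking on hereditary classes of ordered matrices by bounded twin-width. That boundary differs from ours in both directions: step functions have bounded twin-width, while the relations of Example 5.2 do not.

## 6. Conclusion

The maximality theorem for submodular constraints treats all other binary constraints alike. We have shown that they differ sharply when only a few are used. For hereditary languages of finite range, bounded conflict number gives fixed-parameter tractability, and unbounded conflict number gives W[1]-hardness.

Three questions remain open. First, we do not know whether bounded conflict number suffices for exact optimization when the exceptions take unboundedly many costs. Second, our algorithm does not cover exceptions of higher arity, because Lemma 3.1 relies on a conflict with a fixed pair being described by unary conditions. Third, a factor of $\log k$ in the exponent separates Theorem 3.3 from Theorem 4.6.
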